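# Necessary and Sufficient Conditions on the Kernel for Augmented Lagrangian Methods with Nonmonotone Penalty Parameters in Convex Programming

Claude

*Autonomous unpublished manuscript*

For convex programs with a compact ground set and a Slater condition, we determine which augmented Lagrangian methods remain convergent when each constraint has its own penalty parameter, varying freely in a fixed interval. The class of kernels considered contains the cubic, exponential, and log-sigmoid kernels and, under a sign condition, the generalized quadratic ones. Within this class, the multipliers always converge to a Lagrange multiplier if and only if the penalty term at a zero multiplier is *not* twice differentiable at the origin. This holds however short the interval is. For nonlinear rescaling kernels $\lambda\phi(t)$ with one penalty parameter common to all constraints, we show that the known sufficient condition $\phi'(t)\ge e^{\phi''(0)t}$ is also necessary. When it fails, as it does for the log-sigmoid kernel, the method with a constant penalty parameter can converge to a wrong multiplier, while the primal iterates and all their averages stay away from the feasible set.

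## 1. Introduction

We study multiplier methods for the problem

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0,\quad i=1,\dots,m,\\
& h_j(x)=0,\quad j=1,\dots,l,\\
& x\in\Omega .
\end{aligned}\tag{P}
$$

Write $G=(g,h)$. We call (P) a *regular convex program* if $f$ and the $g_i$ are convex and continuously differentiable, $h$ is affine, $\Omega\subset\mathbb R^n$ is compact and convex, and the Slater condition $0\in\operatorname{int}\big(G(\Omega)+\mathbb R^m_+\times\{0\}\big)$ holds. For $y=(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$, the ordinary Lagrangian and the dual function are

$$
L_0(x,y)=f(x)+\langle y,G(x)\rangle,\qquad d(y)=\min_{x\in\Omega}L_0(x,y).\tag{1.1}
$$

The Lagrange multipliers of (P) are the maximizers of $d$.

The quadratic augmented Lagrangian method [1–3] finds a Lagrange multiplier without sending its penalty parameter to infinity. For inequality constraints, however, its subproblems have discontinuous second derivatives. Smoother kernels were designed to remove this defect, among them the exponential [4, 5], cubic [6], and log-sigmoid [7] kernels and the nonlinear rescaling family [8]. In another direction, Zhu, Zhou, Pan, and Zhao [9] kept the quadratic form, inserted a possibly nonconvex function $\phi$ into it, and allowed the penalty parameter to decrease as well as increase; see also [10]. Their results address accumulation points and objective values for nonconvex problems. Their pairing of the two devices raises the question treated here: which kernels permit nonmonotone penalty parameters?

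Sufficient conditions are known in several settings. With a parameter common to all constraints, the multipliers converge for kernels derived from Bregman functions [11]. They also converge for convex rescaling kernels under a logarithmic inequality [12, 13], which is (2.16) below in conjugate form. Separate parameters have been analyzed when they are rescaled by the current multipliers [5, 14, 15]. Variable metric theory requires the metrics to be monotone up to summable errors [16]. For freely varying quadratic weights, Tang and Toh [17] show that the residuals tend to zero if the primal iterates are bounded. On the negative side, specially constructed convex functions are known to defeat central paths [18] and several descent methods [19]. We know of no exact criterion on the kernel of a multiplier method.

This paper gives two such criteria. Both concern regular convex programs, subproblems solved exactly to stationarity, and penalty parameters in a compact interval $[c_-,c_+]\subset(0,\infty)$.

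First, let each constraint have its own parameter, with $c_-<c_+$. Under assumptions $(A_1)$ and $(A_2)$ below, the multipliers converge to a Lagrange multiplier in every run if and only if the kernel at a zero multiplier has no second derivative at the origin (Theorems 2.4 and 2.6). Thus the jump that smooth kernels remove is exactly what makes such parameters safe.

Second, for nonlinear rescaling kernels with a common parameter, the inequality used in [12, 13] is necessary as well as sufficient (Theorem 2.8). Without it, even a constant parameter can lead to a wrong multiplier. With separate parameters, the same failure occurs for every rescaling kernel under a simple feedback rule.

Section 2 describes the algorithm and proves these results. Section 3 gives explicit examples, and Section 4 concludes.

## 2. Multiplier Algorithms

Given a kernel $P:\mathbb R\times\mathbb R_+\to\mathbb R$ and penalty parameters $c\in\mathbb R^{m+l}_{++}$, let

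$$
L(x,y,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac{c_{m+j}}2h_j^2(x)\Big)+\sum_{i=1}^m\frac1{c_i}P\big(c_ig_i(x),\lambda_i\big).\tag{2.1}
$$

The following assumptions are in force throughout.

- $(A_1)$ The derivative $\psi=\partial P/\partial t$ has the form $\psi(t,\lambda)=\max\{0,\lambda+t\sigma(t,\lambda)\}$, where $\sigma$ is continuous on $\mathbb R\times\mathbb R_+$ and positive when $\lambda>0$.
- $(A_2)$ Put $w(\lambda)=\sigma(0,\lambda)$. If $w(0)>0$, then $\sigma(\cdot,0)$ is positive. If $w(0)=0$, then $w$ is nondecreasing near $0$.

Convexity of $P(\cdot,\lambda)$ is not assumed. Since $\psi(t,0)=\max\{0,t\}\sigma(t,0)$,

$$
w(0)=0\iff P(\cdot,0)\text{ is twice differentiable at }0.\tag{2.2}
$$

Three families illustrate the assumptions.

(a) *Generalized quadratic kernels* [9] are $P=\frac12\big(\max^2\{0,\lambda+\phi(t)\}-\lambda^2\big)$. Let $\phi\in C^2$ satisfy $\phi(0)=0$, $\phi'>0$, and $t(\phi'(t)-1)\ge0$. The nonconvex function $t+\frac12\log(1+t^2)$ is an example. We may take
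$$t\sigma=(\lambda+\phi)\phi'-\lambda=\phi+(\lambda+\phi)(\phi'-1).$$
This has the sign of $t$, by the last expression if $\lambda+\phi\ge0$ and by the middle one otherwise. Here $w(\lambda)=1+\lambda\phi''(0)\ge1$.

(b) The *cubic kernel* has $\psi=\max^2\{0,\sqrt\lambda+t\}$ and $w(\lambda)=2\sqrt\lambda$.

(c) *Rescaling kernels* are $P=\lambda\phi(t)$. We require that $\chi=\phi'$ be positive with a locally Lipschitz derivative, that $\chi(0)=1$ and $\alpha:=\chi'(0)>0$, and that $t(\chi(t)-1)>0$ for $t\ne0$. Here $w(\lambda)=\alpha\lambda$.

**Algorithm 2.1** (multiplier algorithm with nonmonotone penalty parameters).

*Step 1 (initialization).* Fix $0<c_-\le c_+$ and $y^0\in\mathbb R^m_{++}\times\mathbb R^l$. Put $k=0$.

*Step 2 (choosing penalty parameters).* Choose any $c^k\in[c_-,c_+]^{m+l}$.

*Step 3 (solving the subproblem).* Find $x^k\in\Omega$ such that $-\nabla_xL(x^k,y^k,c^k)$ is normal to $\Omega$ at $x^k$.

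*Step 4 (updating multipliers).* Put
$$
\lambda_i^{k+1}=\psi\big(c_i^kg_i(x^k),\lambda_i^k\big),\qquad \mu_j^{k+1}=\mu_j^k+c^k_{m+j}h_j(x^k).\tag{2.3}
$$

*Step 5 (repeating).* Increase $k$ by one and return to Step 2.

Every global minimizer of the subproblem is acceptable in Step 3. If $P(\cdot,\lambda)$ is convex, only global minimizers are. Since $\nabla_xL(x^k,y^k,c^k)=\nabla_xL_0(x^k,y^{k+1})$, Step 3 is equivalent to

$$
x^k\in\operatorname*{argmin}_{x\in\Omega}L_0(x,y^{k+1}).\tag{2.4}
$$

**Lemma 2.2.** *On a regular convex program, $\{y^k\}$ is bounded, and*
$$
d(y)\le d(y^{k+1})+\langle G(x^k),y-y^{k+1}\rangle\quad\text{for all }y,\tag{2.5}
$$
$$
d(y^{k+1})-d(y^k)\ge\langle G(x^k),y^{k+1}-y^k\rangle\ge0.\tag{2.6}
$$

*Proof.* Inequality (2.5) follows from (2.4) and $d(y)\le L_0(x^k,y)$. Taking $y=y^k$ gives (2.6), because every term of the inner product is nonnegative by $(A_1)$. The Slater condition gives $d(y)\le\max_\Omega f-\varepsilon\|y\|$ for some $\varepsilon>0$. Hence $\{y^k\}$ is bounded. $\square$

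The sufficiency proof needs a length estimate. Averaging over directions, as done below, goes back to Manselli and Pucci [20] and Daniilidis et al. [21]. Induction on the dimension was used for a related purpose by Stepanov and Teplitskaya [22]. Our sequences need not be self-contracted, as those papers require, so we include a proof.

**Lemma 2.3.** *Let $\kappa\in(0,1]$. For each $r\ge0$ there is $\delta_r\in(0,\kappa/2]$ with the following property. Let $N\ge1$ and $y_0,\dots,y_N\in\mathbb R^r$. For $k<N$, let $\|n_k\|\le1$ and let $\ell_k\ge\|y_{k+1}-y_k\|$ be positive. Put $s_k=\sum_{i<k}\ell_i$. If*
$$
\langle n_k,y_j-y_k\rangle\ge\kappa\ell_k-\delta_r(s_j-s_k)\qquad(k<j\le N),\tag{2.7}
$$
*then*
$$
\omega:=\max_{i\le k<N}\big\{\langle n_k,y_k-y_i\rangle+\kappa\ell_k\big\}>\delta_rs_N .
$$

*Proof.* For $r=0$ take $\delta_0=\kappa/2$; then (2.7) cannot hold. For $r\ge1$ put
$$
\rho=\frac{\delta_{r-1}}2,\qquad \beta=\frac\rho2,\qquad \nu=\frac{(\beta\rho/12)^r}{r!},\qquad \delta=\delta_r=\frac{\beta^2\nu}{20},
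$$
and suppose that $\omega\le\delta s_N$. For a block $J$ of consecutive indices let $|J|=\sum_{k\in J}\ell_k$, and define $\omega(J)$ like $\omega$, with $i,k\in J$.

Cut $\{0,\dots,N-1\}$ from the left into shortest blocks with $\omega(J)\le\rho|J|$. A leftover block has length less than $\omega/\rho\le s_N/2$, so the complete blocks have total length at least $s_N/2$.

Let $J$ be complete. It has at least two indices, since $\kappa>\rho$. By minimality, $\omega(J)$ exceeds $\rho$ times the length of $J$ without its last index. It also exceeds $\rho$ times the length of that last index. Thus $\omega(J)\ge\beta|J|$.

No unit vector $e$ satisfies $|\langle n_k,e\rangle|\le\rho$ for all $k\in J$. Otherwise, the data of $J$ projected onto $e^\perp$ would satisfy (2.7) with $\delta+\rho\le\delta_{r-1}$. Their value of $\omega$ would be at most $2\rho|J|=\delta_{r-1}|J|$, contrary to the induction hypothesis. We can therefore choose $r$ of the $n_k$, each at distance more than $\rho$ from the span of its predecessors. Hence $C_J=\operatorname{conv}(\{0\}\cup\{n_k:k\in J\})$ has volume at least $\rho^r/r!$.

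Let $i=i(J)$ and $k$ attain $\omega(J)$. For every $j$ beyond $J$ and every $v\in C_J$, (2.7) gives
$$
\langle n_k,y_j-y_i\rangle\ge\beta|J|-\delta(s_j-s_i),\qquad
\langle v,y_j-y_i\rangle\ge-2|J|-\delta(s_j-s_i).
$$
Consequently, every $u$ in $S_J=(1-\beta/6)n_k+(\beta/6)C_J\subset C_J$ satisfies
$$
\langle u,y_j-y_i\rangle\ge\tfrac\beta2|J|-\delta(s_j-s_i).\tag{2.8}
$$

Each $S_J$ fills at least the fraction $\nu$ of the unit ball. So some $u$ lies in $S_J$ for blocks $J_1<\dots<J_p$ of total length at least $\nu s_N/2$. Adding (2.8) along these blocks yields
$$
\langle u,y_{i(J_p)}-y_{i(J_1)}\rangle\ge\tfrac\beta2\big(\tfrac{\nu}2s_N-|J_p|\big)-\delta s_N .
$$
The left side is at most $\omega+|J_p|$, since $u\in C_{J_p}$. Moreover, $|J_p|\le\omega/\beta$. It follows that
$$
\beta\nu s_N/4\le3\omega/\beta+\delta s_N\le4\delta s_N/\beta,
$$
which contradicts the choice of $\delta$. $\square$

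**Theorem 2.4.** *Suppose that $w(0)>0$. In every run of Algorithm 2.1 on a regular convex program, $\sum_k\|y^{k+1}-y^k\|<\infty$, the limit of $\{y^k\}$ is a Lagrange multiplier, and every accumulation point of $\{x^k\}$ solves (P).*

*Proof.* All pairs $(c_i^kg_i(x^k),\lambda_i^k)$ lie in one compact set, on which $\sigma$ is between two positive constants. Put $\Delta^k=y^{k+1}-y^k$. Define $u_i^k=\max\{g_i(x^k),-\lambda_i^k\}$ if $i\le m$ and $\lambda_i^{k+1}=0$, and $u_i^k=G_i(x^k)$ otherwise.

In the first situation, $g_i(x^k)\le0$ and $|\Delta_i^k|=\lambda_i^k\le c_i^k\sigma|g_i(x^k)|$. In the second, $\Delta_i^k$ equals $c_i^k\sigma u_i^k$ or $c_i^ku_i^k$. Hence there is $K\ge1$ such that each $\Delta_i^k$ is $u_i^k$ times a number in $[1/K,K]$. In particular,
$$
\langle u^k,\Delta^k\rangle\ge K^{-2}\|u^k\|\,\|\Delta^k\|.
$$

The vector $u^k$ arises from $G(x^k)$ by raising components at which $\lambda^{k+1}$ vanishes. So (2.5) remains true on $\mathbb R^m_+\times\mathbb R^l$ with $u^k$ in place of $G(x^k)$. As $d(y^j)\ge d(y^{k+1})$ for $j>k$, we obtain
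$$
\langle u^k,y^j-y^k\rangle\ge K^{-2}\|u^k\|\,\|\Delta^k\|\qquad(j>k).
$$
Discard the steps with $\Delta^k=0$. Apply Lemma 2.3 with $n_k=u^k/\|u^k\|$, $\ell_k=\|\Delta^k\|$, and $\kappa=K^{-2}$. Since $\omega\le2\operatorname{diam}\{y^k\}$, the total length is finite.

Thus $y^k\to y^*$ and $u^k\to0$. Passing to the limit in the modified inequality (2.5) shows that $y^*$ maximizes $d$. Accumulation points of $\{x^k\}$ are feasible because $u^k\to0$. They are optimal by weak duality, because $f(x^k)=d(y^{k+1})-\langle y^{k+1},u^k\rangle\to d(y^*)$. $\square$

We turn to necessity. The counterexamples of this section share one form. Given a bounded sequence $(f_j,u^j)\in\mathbb R\times\mathbb R^{m+l}$, let $\Omega$ be the closed convex hull of these points and of the points $(F,\pm e_i)$, where the $e_i$ are the unit vectors. Let $f$ be the first coordinate and $G$ the remaining ones. This is a regular convex program. For $y$ in any prescribed bounded set, taking $F$ large gives

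$$
d(y)=\inf_j\{f_j+\langle y,u^j\rangle\}.\tag{2.9}
$$

Assume now that $c_-<c_+$, and fix $q\in(1,2]$ with $q^2<c_+/c_-$. Put
$$
\theta(s)=\int_1^s\frac{dt}{w(t)},\qquad \Theta(\lambda,\mu)=\big(\theta(\lambda_1),\dots,\theta(\lambda_m),\mu\big).
$$

A *move* from $A$ to $B$ in $\mathbb R^m_{++}\times\mathbb R^l$ is specified by a vector $n$, its *normal*, such that $\Theta(B)-\Theta(A)=Sn$ for a diagonal matrix $S$ with entries in $[1,q^2]$. Its *box* is the coordinate box with opposite corners $A$ and $B$.

A *chain* is a sequence of moves from $A_j$ to $A_{j+1}$, with normals $n_j$ and boxes $Q_j$. The *deficit* of move $j$ at $y$ is $\langle n_j,A_{j+1}-y\rangle$. The chain is *admissible* if $\{A_j\}$ is bounded and there are *prices* $\pi_j>0$ with $\sum\pi_j<\infty$ and

$$
\langle n_j,A_{j+1}-y\rangle\le\pi_j(\pi_j+\dots+\pi_i)\qquad(j<i,\ y\in Q_i).\tag{2.10}
$$

Raising prices preserves (2.10). A move whose deficit is at most $\pi^2$ on all later boxes can be given the price $\pi$.

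**Lemma 2.5.** *For every admissible chain there are a regular convex program with $m$ inequalities and $l+1$ equalities and a run of Algorithm 2.1 in which the first $m+l$ multipliers pass successively through all the points $A_j$.*

*Proof.* We first remove the deficits by adding a coordinate $s$. Let $s_0=0$ and $s_{j+1}=s_j+3\pi_j+\pi_{j+1}$. Replace move $j$ by the two moves
$$
(A_j,s_j)\to(A_{j+1},s_j+\pi_j)\to(A_{j+1},s_{j+1}),
$$
with normals $(n_j,\pi_j)$ and $(0,2\pi_j+\pi_{j+1})$. Renumber the new chain, and denote its points by $Y_j$ and its normals by $N_j$. Its boxes lie in a set of finite diameter $D$.

For $i>j$ we have $s_i-(s_j+\pi_j)\ge\pi_j+(\pi_j+\dots+\pi_i)$. Also, $s$ increases strictly in every move. Together with (2.10), these facts give numbers $\eta_j>0$ such that
$$
\langle N_j,y-Y_{j+1}\rangle\ge\eta_j\quad\text{on the boxes of moves }j+2,j+3,\dots\tag{2.11}
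$$

Next we realize move $j$ by $M$ updates (2.3), all with the same constraint value. Fix $c_0>c_-$ with $c_0q^2<c_+$. Take the constraint value $\varepsilon_jN_j$, where $\varepsilon_j=1/(c_0M)$. For an equality, the parameter $c_i=c_0S_{ii}$ produces exactly the required displacement. An inequality with $N_{j,i}=0$ keeps its multiplier.

For an inequality with $N_{j,i}\ne0$, an update with parameter $c$ changes $\theta(\lambda_i)$ by $c\varepsilon_jN_{j,i}(1+o(1))$ as $M\to\infty$. This holds uniformly on compact subsets of $(0,\infty)$. For $c$ near $c_0S_{ii}$, the total change therefore tends to $cN_{j,i}/c_0$. By the intermediate value theorem, for every large $M$ some $c\in[c_-,c_+]$ reaches $Y_{j+1,i}$ exactly.

Thus $\varepsilon_j$ can be taken arbitrarily small. Every coordinate varies monotonically, so the iterates stay in the box.

The length of each update is at most a constant, independent of $M$, times its increase of $s$. Moreover, the supports of $N_j$ and $N_{j+1}$ share only the coordinate $s$. Hence there is $\kappa_j>0$, independent of the numbers of updates, such that
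$$
\begin{aligned}
\langle N_j,y-Y_{j+1}\rangle&\le-\kappa_j\|y-Y_{j+1}\|&&\text{for iterates }y\text{ of move }j,\\
\langle N_j,y-Y_{j+1}\rangle&\ge\kappa_j\|y-Y_{j+1}\|&&\text{for iterates }y\text{ of move }j+1.
\end{aligned}\tag{2.12}
$$

Finally we build the dual function from affine pieces, as in the integration of cyclically monotone maps [23, Section 24]. Let $\gamma_j=\langle N_j,Y_{j+1}-Y_j\rangle>0$. Choose the $\varepsilon_j$ successively so small that
$$
\varepsilon_j\|N_j\|\le2^{-j},\qquad
\varepsilon_{j+1}\|N_{j+1}\|\le\varepsilon_j\min\{\kappa_j,\gamma_j/D\},\qquad
\varepsilon_i\gamma_i\le2^{j-i}\varepsilon_j\eta_j\quad(j<i).
$$
Put $b_j=\sum_{i<j}\varepsilon_i\gamma_i$ and $a_j(y)=b_j+\varepsilon_j\langle N_j,y-Y_j\rangle$. Then $a_j(Y_{j+1})=a_{j+1}(Y_{j+1})=b_{j+1}$.

Let $y$ be an iterate of move $i$, so that $a_i(y)\le b_{i+1}$. We have $a_j(y)\ge a_i(y)$ for every $j$:

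- For $j=i\pm1$, this follows from (2.12).
- For $j\le i-2$, (2.11) gives $a_j(y)\ge b_{j+1}+\varepsilon_j\eta_j\ge b_{i+1}$.
- For $j\ge i+2$, we have $a_j(y)\ge b_j-\varepsilon_j\|N_j\|D\ge b_{j-1}\ge b_{i+1}$.

Use (2.9) with $(f_j,u^j)=(a_j(0),\varepsilon_jN_j)$. The point $(f_i,u^i)$ then satisfies (2.4) at every update of move $i$. So the updates form a run of Algorithm 2.1. $\square$

We can now prove the converse of Theorem 2.4. The idea is to make two equality multipliers oscillate, so that each oscillation pushes a third one slightly. Two inequality multipliers near zero cover the resulting deficits. Because $w$ is small there, they can contribute large components to the normals while hardly moving.

**Theorem 2.6.** *Suppose that $w(0)=0$ and $c_-<c_+$. Then there are a regular convex program with two inequalities and four equalities and a run of Algorithm 2.1 in which $\{y^k\}$ does not converge.*

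*Consequently, for a kernel satisfying $(A_1)$ and $(A_2)$ and any $c_-<c_+$, the following are equivalent:*

*(a) in every run on every regular convex program, $\{y^k\}$ converges to a Lagrange multiplier;*

*(b) in every such run, $\sum_k\|y^{k+1}-y^k\|<\infty$;*

*(c) $P(\cdot,0)$ is not twice differentiable at $0$.*

*Proof.* The equivalence follows from the first assertion, Theorem 2.4, and (2.2). By Lemma 2.5, it suffices to construct an admissible chain in the variables $(\lambda,z,\zeta)\in\mathbb R^2_{++}\times\mathbb R^2\times\mathbb R$ along which $\zeta$ does not converge. Put
$$
\mathbf 1=(1,1),\qquad v=(1,-1),\qquad e^+=(q,-1),\qquad e^-=(-1,q).
$$
A displacement $\pm bv$ in two of the $\Theta$-coordinates admits the normal components $be^\pm/q$.

We first describe the motion of $(z,\zeta)$. It proceeds in rounds $R=1,2,\dots$. Put $z_R=-2^{-R}\mathbf 1$ and $\tau_R=(q-1)2^{-R}/32$, and start from $(z_1,0)$.

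Round $R$ contains pairs of *strokes*. In a pair of size $a\le1$, the first stroke takes $z$ from $z_R$ to $z_R+av$, and the second takes it back. Each stroke adds $(-1)^R\tau_Ra$ to $\zeta$. The sizes will be nonincreasing along the whole chain. A stroke consists of one or more moves, and a move performing the fraction $b/a$ of it has the $(z,\zeta)$-normal
$$
b\,\big(e^\pm/q,\ (-1)^R\tau_R\big).
$$
The pairs continue until $(-1)^R\zeta\ge1$. Hence $|\zeta|\le2$ always, and $\zeta$ does not converge provided that every round ends.

The round closes with a *transfer* of $z$ to $z_{R+1}$. It consists of the least number of equal moves with displacement and normal $(0,s\mathbf 1,0)$ such that $s\le a$, where $a$ is the last size used. All moves other than strokes and transfers leave $(z,\zeta)$ fixed.

Consider a stroke move with parameters $a,b$ in round $R$, ending at $(z,\zeta)$. Let $T$ be the contribution of $(z,\zeta)$ to its deficit at a point $(\lambda',z',\zeta')$ of a later box, in round $R'\ge R$. Then $\|z-z_R\|_\infty\le a$, and $\|z'-z_{R'}-s'\mathbf 1\|_\infty\le a$ for some $s'\ge0$. Note that $\langle e^\pm,\mathbf 1\rangle=q-1>0$.

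If $R'=R$, the monotonicity of $\zeta$ within the round gives $T\le4ab$. If $R'>R$, then
$$
T/b\le4a+4\tau_R-\frac{q-1}q\big(2^{-R}-2^{-R'}\big)\le4a-4\tau_R .
$$
Therefore
$$
\begin{aligned}
T&\le0&&\text{until the next stroke or transfer begins},\\
T&\le4ab&&\text{on all later boxes},\\
T&\le0&&\text{in later rounds, provided that }a\le\tau_R.
\end{aligned}\tag{2.13}
$$

A transfer move has deficit at most $2as$ on all later boxes, and we give it the price $\sqrt{2as}$. Either the transfer is a single move, or $s\ge a/2$. In both situations the total price of the transfer is at most $2^{-R/2}$, which is summable.

It remains to choose the sizes and the motion of $\lambda$. Take $\rho_0\le1/2$ such that $w$ is nondecreasing on $(0,\rho_0]$, and put
$$
\rho_k=\rho_0\Big(\frac2{1+q}\Big)^k,\qquad \xi_k=\frac{\rho_k}{\sqrt{w(\rho_k)}} .
$$

*Case 1: $\sum\xi_k=\infty$.* We let $\lambda$ descend along the diagonal. Cut $[\rho_{k+1},\rho_k]$ into $4M_k$ cells of equal length $h_k$. Take $M_k$ so large that the numbers $a_k=h_k/(2\sqrt{w(\rho_k)})$ are nonincreasing and at most $1$. Each cell is crossed by one move with $\lambda$-normal $-E\mathbf 1$, where $E\ge h_k/w(\rho_k)$ is the $\theta$-length of the cell.

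In each group of four cells, the first and third moves also perform a pair of strokes of size $a_k$. If the round ends with this pair, the transfer is inserted after the fourth cell. The sizes used in $[\rho_{k+1},\rho_k]$ add up to a fixed positive multiple of $\xi_k$, so every round ends.

The contribution of $\lambda$ to a deficit is never positive. For a stroke move, $T\le0$ on the next box. On all subsequent boxes, both coordinates of $\lambda$ have dropped by at least $h_k$. There the deficit is at most $4a_k^2-2h_k^2/w(\rho_k)<0$. Hence all moves other than transfers have nonpositive deficits, and any summable prices will do for them.

*Case 2: $\sum\xi_k<\infty$.* Let $V_k=[\rho_{k+1},\rho_k]^2$. On $V_k$ we have $\langle e^\pm,\lambda\rangle\ge(q-1)\rho_{k+1}/2$. For $r\in\{\rho_k\}$, let $U(r)$ be a neighborhood of $r\mathbf 1$ in $(0,2r]^2$ on which $\langle e^\pm,\lambda\rangle\ge(q-1)r/2$. The $\lambda$-part of each box will lie in some $V_k$ or $U(r)$. So, on the whole chain,
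$$
\langle e^\pm,\lambda\rangle\ge0,\qquad 0<\lambda_1,\lambda_2\le1.\tag{2.14}
$$

We claim that $\lambda$ can pass between $\rho_{k+1}\mathbf 1$ and $\rho_k\mathbf 1$, in either direction and within $V_k$, at a total price of at most $C\xi_{k+1}$. Here $C$ depends only on $q$. Let $I=[\theta(\rho_{k+1}),\theta(\rho_k)]$. Its length satisfies
$$
|I|\rho_k\le\rho_k^2/w(\rho_{k+1})\le4\xi_{k+1}^2 .
$$
To go up, use one move with normal $|I|\mathbf 1$. Its deficit is at most $2|I|\rho_k$.

To go down, work in $\theta$-coordinates. Put $\eta=\min\{\xi_{k+1}^2,|I|/2\}$ and $\beta=(q-1)/(q+1)$. Begin with a diagonal move with displacement and normal $-\eta\mathbf 1$; its deficit is at most $2\eta$. From a point $t\mathbf 1$, let $h$ be the distance from $t$ to the nearer end of $I$, and make the two moves
$$
t\mathbf 1\ \to\ t\mathbf 1+hv\ \to\ (t-\beta h)\mathbf 1 .
$$
Their normals are $he^+/q$ and $(1-\beta)he^-/q$, the latter with $S=\operatorname{diag}(q^2,1)$. By (2.14), each has deficit at most $h\rho_k$. Repeat this until $t$ is within $\eta$ of the lower end, and finish with a diagonal move, again of deficit at most $2\eta$.

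The value of $h$ grows by the factor $1+\beta$ in the upper half of $I$ and shrinks by the factor $1-\beta$ in the lower half. So the prices $\sqrt{h\rho_k}$ add up to $O(\sqrt{|I|\rho_k})$. This proves the claim.

Choose $k_0<k_1<\cdots$ with $\sum_{k>k_R}\xi_k\le2^{-R}$. In round $R$ all strokes have size $a=\tau_R$, which determines their number $J$. The round starts at $\lambda=\rho_{k_{R-1}}\mathbf 1$ and uses levels $r_1<\dots<r_J<r_{J+1}=\rho_{k_R}$ taken from $\{\rho_k\}$. We descend to $r_1$, perform the first stroke, climb to $r_2$, perform the second stroke, and so on. The transfer takes place at $r_{J+1}$. By the claim, the descent and the climbs cost $O(2^{-R})$ in total.

The levels are chosen backwards. Put $\varepsilon=2^{-R}/J$. Given $r_{p+1}$, let $H=16/((q-1)r_{p+1})$. Choose $r=r_p<r_{p+1}$ so small that
$$
4H^2w(r)\le\varepsilon^2,\qquad 2Hr\le\varepsilon^2 .\tag{2.15}
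$$
This is where $w(0)=0$ is used.

Split stroke $p$ into $2M$ moves with $b=a/(2M)$. During these moves, let $\lambda$ alternate in $\theta$-coordinates between $\theta(r)\mathbf 1$ and $\theta(r)\mathbf 1+Hbv$. The $\lambda$-normal is $Hbe/q$, where $e$ is alternately $e^+$ and $e^-$. For large $M$, the $\lambda$-part of these boxes lies in $U(r)$ and has sides at most $2Hbw(r)$.

If such a move ends at $\lambda$, its deficit at a later point is
$$
T-\frac{Hb}q\langle e,\lambda'\rangle+\frac{Hb}q\langle e,\lambda\rangle .
$$
Within the same stroke, $T\le0$, and the deficit is at most $4H^2b^2w(r)\le(\varepsilon b)^2$.

After the stroke, the first two terms have a nonpositive sum. On the following climb and in later rounds, this follows from (2.13) and (2.14). In the rest of round $R$, we have $T\le4b$ and $\langle e,\lambda'\rangle\ge(q-1)r_{p+1}/2$, so it follows from the choice of $H$. Thus, after the stroke, the deficit is at most $2Hbr\le\varepsilon^2b$.

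Give each move of the stroke the price $\varepsilon b$, and add $\varepsilon$ to the price of its last move. Then (2.10) holds. The strokes of round $R$ cost at most $2J\varepsilon=2^{1-R}$, so the chain is admissible. $\square$

Theorem 2.6 concerns the convergence of the multipliers. For rescaling kernels a more serious failure is possible: the method may not solve (P) at all. The next construction makes the primal iterates zigzag, in the spirit of the central paths in [18].

**Lemma 2.7.** *Let $P$ be a rescaling kernel, and let $c\in[c_-,c_+]$. Let $g^k\in\mathbb R^m$ and $c_i^k\in[c_-,c_+]$ be periodic in $k$ with period $p$, and suppose that*
$$
\sum_{i=1}^mg_i^k=\eta>0\quad\text{for all }k,\qquad\prod_{k=0}^{p-1}\chi(c_i^kg_i^k)<1\quad\text{for all }i.
$$
*Then there are a regular convex program with $m+1$ inequalities and no equalities, and a run with these parameters and $c^k_{m+1}=c$, such that $g_i(x^k)=g_i^k$ for $i\le m$ and $\{y^k\}$ converges to a point that is not a Lagrange multiplier.*

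*Proof.* Let $\lambda_i^0=\varepsilon$ and $\lambda_i^{k+1}=\lambda_i^k\chi(c_i^kg_i^k)$. There are $K$ and $\gamma\in(0,1)$, independent of $\varepsilon$, with $\|\lambda^k\|\le\varepsilon K\gamma^{2k}$.

For the additional constraint put $\nu^0=1$ and $\nu^{k+1}=\nu^k\chi(c\gamma^k)$. Then $\nu^k$ increases to a finite limit $\nu^*$, and $\nu^{k+1}-\nu^k\ge b\gamma^k$ for some $b>0$. Define a bounded sequence by
$$
f_0=0,\qquad f_{j+1}=f_j+\tfrac12(\nu^{j+1}+\nu^{j+2})(\gamma^j-\gamma^{j+1}).
$$
Fix $k$ and let $E_j=f_j+\nu^{k+1}\gamma^j$. The difference
$$
E_{j+1}-E_j=(\gamma^j-\gamma^{j+1})\Big(\tfrac12(\nu^{j+1}+\nu^{j+2})-\nu^{k+1}\Big)
$$
is negative for $j<k$ and positive for $j\ge k$. Its values at $j=k-1$ and $j=k$ show that
$$
E_j-E_k\ge\tfrac12b(1-\gamma)\gamma^{2k+1}\qquad(j\ne k).
$$
For small $\varepsilon$, this bound exceeds $|\langle\lambda^{k+1},g^j-g^k\rangle|$ for all $j$ and $k$.

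Use (2.9) with the points $x^j=(f_j,g^j,\gamma^j)$, and with $F$ large enough for all multipliers in this proof. Then (2.4) holds with $y^k=(\lambda^k,\nu^k)$, so we have a run. It converges to $(0,\nu^*)$. By (2.9), $d(1,\dots,1,\nu^*)=d(0,\nu^*)+\eta$. Hence the limit does not maximize $d$. $\square$

In such a run, every convex combination of the $x^k$ violates some constraint by at least $\eta/m$. Averaging the primal iterates, as in [5, 8], therefore cannot repair it. We say that a run *fails completely* if its multipliers converge to a point that is not a Lagrange multiplier and the closed convex hull of its primal iterates contains no feasible point.

**Theorem 2.8.** *Let $P=\lambda\phi(t)$ be a rescaling kernel.*

*(i) Suppose that at each iteration all constraints use one parameter $c_k\in[c_-,c_+]$. Then $\{y^k\}$ converges to a Lagrange multiplier in every such run on every regular convex program if and only if*
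$$
\phi'(t)\ge e^{\phi''(0)t}\quad\text{for all }t\in\mathbb R.\tag{2.16}
$$
*If (2.16) is violated, then for each constant parameter $c>0$ some run on a regular convex program with only inequality constraints fails completely.*

*(ii) Let $c_-<c_+$. Whether or not (2.16) holds, there is a completely failing run on a regular convex program with three inequalities in which, for $k\ge1$,*
$$
c_i^k=c_+\ \text{ if }g_i(x^{k-1})>0,\qquad c_i^k=c_-\ \text{ otherwise}.\tag{2.17}
$$

*Proof.* (i) Suppose that $\log\chi(t_0)<\alpha t_0$. Put $t_1=(c\eta-t_0)/N$. Since $N\log\chi(t_1)\to\alpha(c\eta-t_0)$ as $N\to\infty$, we have $\chi(t_0)\chi(t_1)^N<1$ for small $\eta>0$ and large $N$. Apply Lemma 2.7 with $m=N+1$, all parameters equal to $c$, and $g^k$ the successive cyclic shifts of $(t_0,t_1,\dots,t_1)/c$.

For the converse we adapt the entropy argument of [12, 13], without using convexity of $\phi$. For a Lagrange multiplier $y^*=(\lambda^*,\mu^*)$, and with $0\log0=0$, let
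$$
E_k=\frac1\alpha\sum_i\Big(\lambda_i^*\log\frac{\lambda_i^*}{\lambda_i^k}+\lambda_i^k-\lambda_i^*\Big)+\frac12\|\mu^k-\mu^*\|^2\ge0 .
$$
Write $t=c_kG(x^k)$. By (2.16),
$$
E_{k+1}-E_k\le\langle t,y^{k+1}-y^*\rangle+\sum_{i=1}^m\lambda_i^k\Big(\frac{\chi(t_i)-1}\alpha-t_i\chi(t_i)\Big).
$$
The $t_i$ stay in a compact interval. On it, the last bracket is $O(t_i^2)$, and so it is at most $Kt_i(\chi(t_i)-1)$ for some $K$. Using (2.5) and (2.6), we get
$$
E_{k+1}-E_k\le-c_-\big(d(y^*)-d(y^{k+1})\big)+Kc_+\big(d(y^{k+1})-d(y^k)\big).
$$
The last term is summable. Hence $E_k$ converges and $d(y^k)\to\max d$.

Any accumulation point of the bounded sequence $\{y^k\}$ is therefore a Lagrange multiplier. Taking it as $y^*$ gives $E_k\to0$, and so $y^k\to y^*$.

(ii) Since $qc_-<c_+$, there is a small $s>0$ with $\chi(c_-qs)\chi(-c_+s)<1$. Let $g^k$ alternate between $s(q,-1)$ and $s(-1,q)$. Use $c_-$ for the positive component and $c_+$ for the negative one, and apply Lemma 2.7 with $c=c_+$. The negative component was positive at the previous iterate, and the third constraint is always violated. So the parameters obey (2.17). $\square$

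*Remark 2.9.* Suppose that $\psi(\cdot,\lambda)$ is nondecreasing, and strictly increasing where it is positive. This holds for the cubic, exponential, and log-sigmoid kernels. In the counterexamples above all inequality multipliers are positive, so each $x^k$ is then the unique global minimizer of its subproblem. For nonconvex kernels, we assert only that $x^k$ is stationary, as Step 3 requires.

## 3. Explicit Examples

The first example shows that the exponential method can fail completely on a linear program. All values are exact.

**Example 3.1.** Let $\chi(t)=e^t$, and let $\Omega$ be the unit simplex of $\mathbb R^4$, with vertices $e_1,\dots,e_4$. Consider
$$
\begin{aligned}
\min_{x\in\Omega}\quad&x_4\\
\text{s.t.}\quad&-2x_1-x_2+4x_3-x_4\le0,\\
&4x_1-2x_2-x_3-x_4\le0,\\
&-x_1+4x_2-2x_3-x_4\le0 .
\end{aligned}\tag{3.1}
$$
The vertex $e_4$ is strictly feasible. Adding the constraints gives $x_4\ge1/4$, and this value is attained at the center of the simplex.

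Start from $\lambda^0=(2,2^{-4},2^4)$, and repeat the parameters of Table 1 periodically.

**Table 1:** One period of Example 3.1.

| $k$ | $c^k/\log2$ | $x^k$ | $g(x^k)$ | $\lambda^{k+1}$ |
|---|---|---|---|---|
| 0 | $(1/2,\ 1/4,\ 12)$ | $e_1$ | $(-2,4,-1)$ | $(1,\ 2^{-3},\ 2^{-8})$ |
| 1 | $(12,\ 1/2,\ 1/4)$ | $e_2$ | $(-1,-2,4)$ | $(2^{-12},\ 2^{-4},\ 2^{-7})$ |
| 2 | $(1/4,\ 12,\ 1/2)$ | $e_3$ | $(4,-1,-2)$ | $(2^{-11},\ 2^{-16},\ 2^{-8})$ |

At the four vertices, $256\,L_0(\cdot,\lambda^1)$ equals $-385$, $-316$, $990$, and $-33$. Thus (2.4) holds for $k=0$. Each further step shifts the multipliers cyclically and divides them by $16$. The same happens to the first three values, while the fourth becomes positive. So (2.4) holds for every $k$.

Hence $\lambda^k\to0$ and $f(x^k)=0<1/4$. Every iterate violates a constraint by $4$.

**Example 3.2.** Condition (2.16) forces exponential growth of $\phi$. It therefore excludes every rescaling kernel of polynomial growth. Two examples are the log-sigmoid kernel and the exponential kernel with a quadratic branch:
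$$
\chi_1(t)=\frac2{1+e^{-t}},\qquad
\chi_2(t)=\begin{cases}e^t,&t\le0,\\1+t,&t>0.\end{cases}\tag{3.2}
$$
We have $\chi_1(3)\chi_1(-2)<4/(1+e^2)<1$ and $\chi_2(3)\chi_2(-2)=4e^{-2}<1$. Apply Lemma 2.7 with $g^k$ alternating between $(3,-2)$ and $(-2,3)$. For each kernel, this gives a completely failing run on a regular convex program with three inequalities, with all penalty parameters fixed at $1$.

## 4. Conclusions

On regular convex programs, and within the class $(A_1)$–$(A_2)$, freely varying separate penalty parameters are safe exactly for the kernels whose second derivative jumps at the origin. The generalized quadratic kernels satisfying the sign condition are of this kind, even when $\phi$ is nonconvex. The cubic, exponential, and log-sigmoid kernels are not. For rescaling kernels with a common bounded parameter, the exact condition is (2.16), and the exponential kernel is its borderline case.

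Two questions are not settled here. We have not characterized convergence under a common parameter for smooth kernels outside the rescaling family. Also, the parameters in Theorem 2.6 are constructed together with the problem, and we do not know whether a simple feedback rule can produce the same oscillation for the cubic kernel.
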